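# Sharp Damping Thresholds and Optimal Rates for an Accelerated Diagonal Method in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Chenchene, Csetnek and Hulett studied the fast proximal-gradient method with damping $\alpha>3$ and regularization of order $k^{-\delta}$ for simple bilevel problems. Under Hölderian growth of order $\rho\in(1,2]$, they obtained weak convergence and the inner rate $o(k^{-2})$. For every $\rho>1$, we determine exactly which pairs $(\alpha,\delta)$ guarantee convergence. In general the damping threshold is $3$, and it is attained. If the nonsmooth part of the outer function is Lipschitz and $\rho<4$, the threshold falls to $3-\delta$. In that setting we also find the exact worst-case exponent of the outer residual and, for $\rho<2$, improve the inner rate by a power of $k$. Matching examples are given.

## 1 Introduction

A simple bilevel problem asks for the best point, according to an outer criterion, among the minimizers of an inner one. We study the composite form
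$$\min\ H(x):=h(x)+\hat h(x)\quad\text{subject to}\quad x\in C:=\operatorname{argmin}F,\qquad F:=f+\hat f,\tag{1}$$
in a real Hilbert space $\mathcal H$. The functions $\hat f,\hat h$ are proper, convex and lower semicontinuous, while $f,h$ are convex with Lipschitz gradients of constants $L_{\nabla f},L_{\nabla h}$. We assume that $\inf H>-\infty$ and that (1) has a finite value and a nonempty solution set $S$. After adding constants,
$$\min F=0,\qquad \min\nolimits_C H=0,$$
so that $F(x)$ and $H(x)$ are the inner and outer residuals.

Diagonal methods take one step on $\Psi_k:=F+\varepsilon_kH$ at iteration $k$, with $\varepsilon_k\to0$. They go back to Cabot [10] and Solodov [17], and Attouch and Czarnecki [5] analyzed the associated flow. Merchav, Sabach and Teboulle [13] added Nesterov momentum. The following more flexible version is due to Boţ, Chenchene, Csetnek and Hulett [7].

> **Algorithm 1.** Choose $x_0,x_1\in\mathcal H$, $\gamma\ge0$ and $\alpha,\beta,c,\delta,s>0$ with $sL_{\nabla f}<1$. Let $\varepsilon_k:=c(k+\beta)^{-\delta}$. For $k\ge1$, set
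> $$y_k:=x_k+\Big(1-\frac{\alpha}{k+\gamma+1}\Big)(x_k-x_{k-1}),$$
> $$x_{k+1}:=\operatorname{prox}_{s(\hat f+\varepsilon_k\hat h)}\big(y_k-s\nabla f(y_k)-s\varepsilon_k\nabla h(y_k)\big).$$

Let $F$ have global Hölderian growth of order $\rho\in(1,2]$, and put $\rho^\star:=\rho/(\rho-1)$. Under a qualification condition, [7, Theorem 3.3] shows that for $\alpha>3$ and $2/\rho^\star<\delta\le2$ the iterates converge weakly to a point of $S$, and
$$F(x_k)=o(k^{-2}),\qquad |H(x_k)|=o(k^{\delta-2}).\tag{2}$$
That analysis parallels the one of the system
$$\ddot x+\tfrac{\alpha}{t}\dot x+\nabla f(x)+ct^{-\delta}\nabla h(x)=0.\tag{3}$$
We show that the algorithm behaves better than this system, and we determine by how much.

### 1.1 Contribution

We allow any growth exponent $\rho>1$.

- **Exact region of convergence** (Theorems 2.5 and 3.3). Weak convergence to a solution holds for all problems in a class, all starting points and all $\beta,\gamma,c,s$ *if and only if* $2/\rho^\star<\delta\le2$ and $\alpha$ is as follows.

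| Outer function | $1<\rho<4$ | $\rho\ge4$ |
|---|---|---|
| qualification condition only | $\alpha\ge3$ | $\alpha\ge3$ |
| $\hat h$ Lipschitz | $\alpha\ge3-\delta$ and $\alpha>1$ | $\alpha\ge3$ |

- **Rates** (Theorem 2.5). The rates (2) hold strictly above the damping threshold, and with $\mathcal O$ in place of $o$ at the threshold. If $\hat h$ is Lipschitz, then also
$$F(x_k)=o(k^{-\rho^\star})+\mathcal O(k^{-\delta\rho^\star}).\tag{4}$$
For every $\rho<2$ and every admissible $\delta$, this improves (2) by a power of $k$. For $\delta<2$, the resulting rates above the threshold are optimal (Theorem 3.4).

- **Exact outer exponent** (Theorems 2.6 and 3.4). Let $\hat h$ be Lipschitz and $\rho<4$. For all $\alpha>1$ and $\delta\in(0,2)$, whether or not the iterates converge, the worst-case decay exponent of $|H(x_k)|$ equals
$$a:=\min\Big\{2-\delta,\ \frac{2\alpha-\delta}{3},\ \frac{\delta}{\rho-1}\Big\}.\tag{5}$$

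The Lipschitz condition covers every smooth $H$, as well as the $\ell^1$ and elastic-net penalties on $\mathbb R^d$. Section 4 gives a substitute that allows constraints in $H$.

### 1.2 Relation to previous work

The closest result is [7, Theorem 3.3]. We build on its energy, and on its way of deriving little-$o$ rates from two members of a family of energies. Related work gives ergodic guarantees [16] and treats monotone inclusions at the inner level [8]. Song, Shi and Jiang [18] show that exact minimizers of $F+\varepsilon H$ have residuals of the sharp orders $\varepsilon^{\rho^\star}$ and $\varepsilon^{1/(\rho-1)}$, and they deduce complexity bounds for fixed $\varepsilon$. These two orders reappear in (4) and (5).

Several ideas come from single-level optimization.

- Subtracting the energies of two solutions to prove convergence at critical damping is due to Jang and Ryu [11] and Boţ, Fadili and Nguyen [9].
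- For $F=0$, the inequality $\alpha\ge3-\delta$ is the time-scaling condition of [3]. Our point is that a nonzero inner function, which is not rescaled, need not raise this threshold.
- The middle term of (5) corresponds to the subcritical rate $k^{-2\alpha/3}$ of [1, 4]. Rates for FISTA under growth conditions are studied in [6].
- The extra dissipation of the discrete scheme was highlighted in [15] and used under strong convexity in [12].
- Nonconvergence of the subcritical single-level flow is treated in [21, 22], and the optimality of the single-level little-$o$ rate in [20]. Lemma 3.2 uses convex interpolation of a prescribed orbit, as in [19]. See [23] for another Hilbert-space counterexample for FISTA.

### 1.3 Preliminaries and notation

We write $u^\pm:=\max\{\pm u,0\}$, and $P_C$, $N_C$, $\iota_C$ for the projection, normal cone and indicator function of $C$. The letter $M$ denotes a positive constant independent of $k$, and $e_k$ denotes a term $Mk^{-p}$ with $p>1$. Both may change from line to line. Estimates in Section 2 are meant for all large $k$.

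**Assumption 1 (Hölderian growth of order $\rho>1$).** For every $r>0$ there is $\tau>0$ such that $\tau\operatorname{dist}(x,C)^\rho\le F(x)$ whenever $F(x)\le r$.

The growth is *global* if $\tau$ does not depend on $r$.

**Assumption 2 (Multiplier).** There are $x^*\in S$ and $p^*\in N_C(x^*)$ with $-p^*\in\partial H(x^*)$.

**Assumption 3 (Lipschitz outer term).** The function $\hat h$ is real-valued and Lipschitz continuous.

The qualification condition of [7] reads $\partial(H+\iota_C)=\partial H+N_C$ on $S$. It follows from Assumption 3 and implies Assumption 2. As in [7, Lemma A.1], Assumption 2 gives $H(x)\ge-\langle p^*,x-x^*\rangle\ge-\langle p^*,x-P_Cx\rangle$, hence
$$H(x)^-\le\|p^*\|\operatorname{dist}(x,C).\tag{6}$$

## 2 Bilevel Fast Proximal-Gradient method

Set $t_k:=k+\gamma$, $\sigma:=(1-sL_{\nabla f})/2$ and
$$d_k:=x_k-x_{k-1},\qquad r_k:=y_{k-1}-x_k,\qquad F_k:=F(x_k),\qquad H_k:=H(x_k).$$
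For $x^*\in S$ and $\lambda>0$, let $\mu:=\alpha-1-\lambda$ and $v_k:=\lambda(x_{k-1}-x^*)+t_kd_k$. Our energy is
$$E_k^\lambda:=st_k^2\Psi_{k-1}(x_k)+V_k+R_k,$$
where
$$V_k:=\tfrac12\|v_k\|^2+\tfrac{\lambda|\mu|}2\|x_{k-1}-x^*\|^2,\qquad R_k:=\tfrac\sigma2t_k^2\|r_k\|^2.$$
In [7], $\lambda$ lies in $(2,\alpha-1)$ and the term $R_k$ is discarded. Taking $\lambda<2$ produces a term $kF_k$ with the wrong sign, and we will absorb it into $R_k$.

**Lemma 2.1.** *We have*
$$E_{k+1}^\lambda-E_k^\lambda+R_k\le s(2-\lambda)t_kF_k+s(2-\delta-\lambda)t_k\varepsilon_{k-1}H_k+\Delta_k+M(F_k+\varepsilon_k|H_k|),\tag{7}$$
*where $\Delta_k\le-\frac\mu2t_k\|d_k\|^2$ if $\mu\ge0$, and $\Delta_k\le(2|\mu|/t_k+Mk^{-2})V_k$ if $\mu<0$.*

*Proof.* For large $k$ we have $1-s(L_{\nabla f}+\varepsilon_kL_{\nabla h})\ge\sigma$. Apply Lemma A.1 to $\Psi_k$ with $y=y_k$ and
$$x=(1-\lambda/t_{k+1})x_k+(\lambda/t_{k+1})x^*.$$
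Here $t_{k+1}(x_{k+1}-x)=v_{k+1}$ and $t_{k+1}(y_k-x)=v_k-\mu d_k$. Multiply by $st_{k+1}^2$, and use convexity and $\Psi_k(x^*)=0$. This gives
$$E_{k+1}^\lambda\le st_{k+1}(t_{k+1}-\lambda)\Psi_k(x_k)+V_k+\Delta_k,$$
where $\Delta_k:=\frac12\|v_k-\mu d_k\|^2+\frac{\lambda|\mu|}2\|x_k-x^*\|^2-V_k$. Now (7) follows from
$$t_{k+1}(t_{k+1}-\lambda)=t_k^2+(2-\lambda)t_k+1-\lambda,\qquad \varepsilon_k=\varepsilon_{k-1}\big(1-\delta/t_k+\mathcal O(k^{-2})\big).$$

With $z:=x_{k-1}-x^*$, we have $t_kd_k=v_k-\lambda z$ and
$$\Delta_k=\langle-\mu v_k+\lambda|\mu|z,d_k\rangle+\tfrac12(\mu^2+\lambda|\mu|)\|d_k\|^2.$$
For $\mu\ge0$, this equals $-\mu(t_k-\frac{\alpha-1}2)\|d_k\|^2$. For $\mu<0$, the inner product equals
$$|\mu|(\|v_k\|^2-\lambda^2\|z\|^2)/t_k\le2|\mu|V_k/t_k,$$
and $\|d_k\|^2\le Mk^{-2}V_k$. ∎

**Lemma 2.2.** *Under Assumptions 1 and 2, the sequence $(F_k)_{k\ge2}$ is bounded, and*
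$$\operatorname{dist}(x_k,C)+H_k^-\le MF_k^{1/\rho},\qquad \varepsilon_{k-1}H_k^-\le\tfrac14F_k+Mk^{-\delta\rho^\star}.\tag{8}$$
*Moreover, with $N_k:=k^2F_k+k^{2-\delta}|H_k|+V_k$,*
$$\Psi_{k-1}(x_k)\ge\tfrac12F_k+\varepsilon_{k-1}|H_k|-Mk^{-\delta\rho^\star},\qquad E_k^\lambda\ge N_k/M-Mk^{2-\delta\rho^\star}.\tag{9}$$

*Proof.* Lemma A.1 with $x=x_k$, together with $\|y_k-x_k\|\le\|d_k\|$ and $\varepsilon_k\le\varepsilon_{k-1}$, shows that
$$F_k+\varepsilon_{k-1}(H_k-\inf H)+\tfrac1{2s}\|d_k\|^2$$
is eventually nonincreasing. Hence $(F_k)$ is bounded. Assumption 1 and (6) give the first part of (8), and Young's inequality gives the second. For (9), write $H_k=|H_k|-2H_k^-$. ∎

The next lemma is the key estimate. It does not require bounded iterates.

**Lemma 2.3.** *Under Assumptions 1 and 3,*
$$F_k^{1/\rho^\star}\le M\max\{\|r_k\|,\ \varepsilon_k,\ \varepsilon_k|H_k|^{1/2}\}.\tag{10}$$
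*If in addition $\rho<4$, then for every $\eta>0$,*
$$kF_k\le\eta R_k+Mk^{1-\delta\rho^\star}+e_k(1+k^{2-\delta}|H_k|).\tag{11}$$

*Proof.* With $\Phi:=f+\varepsilon_{k-1}h$, the optimality condition of the proximal step gives
$$r_k/s+\nabla\Phi(x_k)-\nabla\Phi(y_{k-1})\in\partial\Psi_{k-1}(x_k).$$
This vector has norm at most $M\|r_k\|$. Therefore
$$F_k\le\varepsilon_{k-1}(H(x')-H_k)+M\|r_k\|\,\|x'-x_k\|\qquad\text{for all }x'\in C.\tag{12}$$

Let $L>0$ be a Lipschitz constant of both $\nabla h$ and $\hat h$. Then
$$H(x_k+u)\le H_k+\langle\nabla h(x_k),u\rangle+L\|u\|+\tfrac L2\|u\|^2.$$
Taking $u=-\nabla h(x_k)/L$ and using $\inf H>-\infty$ gives $\|\nabla h(x_k)\|\le M(1+|H_k|^{1/2})$. Taking $u=P_Cx_k-x_k$, which is bounded by Lemma 2.2, then gives
$$H(P_Cx_k)-H_k\le M(1+|H_k|^{1/2})\operatorname{dist}(x_k,C).$$
Insert this into (12) and use $\operatorname{dist}(x_k,C)\le MF_k^{1/\rho}$ to obtain (10).

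For (11), we distinguish which term attains the maximum in (10).

- *First term.* Since $\rho<4$, we can fix $p>2$ with $p(1-2/\rho)<1$. If $F_k\le k^{-p}$, then $kF_k\le e_k$. Otherwise $F_k^{2/\rho-1}=o(k)$, by boundedness when $\rho\le2$ and by the choice of $p$ when $\rho>2$. Thus
$$kF_k=kF_k^{2/\rho-1}F_k^{2/\rho^\star}\le o(k^2)\|r_k\|^2\le\eta R_k.$$
- *Second term.* Here $kF_k\le Mk^{1-\delta\rho^\star}$.
- *Third term.* If $\rho\le2$, then $F_k\le MF_k^{2/\rho^\star}\le M\varepsilon_k^2|H_k|$. If $\rho>2$, then $\rho^\star<2$ and $F_k\le M\varepsilon_k^{\rho^\star}(1+|H_k|)$. Both $k\varepsilon_k^2$ and $k\varepsilon_k^{\rho^\star}$ are at most $e_kk^{2-\delta}$. ∎

**Remark 2.4.** The system (3) has no such dissipation. For $f(x)=x^2/2$ and $h=0$, its nonzero solutions are given by Bessel functions and satisfy $\limsup t^\alpha f(x(t))>0$. The rate $o(t^{-2})$ thus fails for $\alpha\le2$, and the next theorem has no continuous-time counterpart.

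**Theorem 2.5.** *Let Assumptions 1 and 2 hold, and let $2/\rho^\star<\delta\le2$. Define*
$$\alpha_c:=\begin{cases}3-\delta&\text{if Assumption 3 holds and }\rho<4,\\ 3&\text{otherwise.}\end{cases}$$
*If $\alpha\ge\alpha_c$ and $\alpha>1$, then $(x_k)$ converges weakly to a solution of (1), with the following rates.*

- *Case $\alpha=\alpha_c$: $F(x_k)=\mathcal O(k^{-2})$ and $|H(x_k)|=\mathcal O(k^{\delta-2})$.*
- *Case $\alpha>\alpha_c$: $F(x_k)=o(k^{-2})$ and $|H(x_k)|=o(k^{\delta-2})$.*

*In both cases, under Assumption 3, also $F(x_k)=o(k^{-\rho^\star})+\mathcal O(k^{-\delta\rho^\star})$.*

*Proof.* **Convergence of the energy.** Fix any $x^*\in S$ and any positive $\lambda\in[\alpha_c-1,\alpha-1]$. Then $\mu\ge0$ and $\chi:=\lambda+\delta-2\ge0$.

Since $\delta\rho^\star>2$, (9) shows that $U_k:=E_k^\lambda+2$ satisfies $U_k\ge1+N_k/M$. Hence $F_k+\varepsilon_k|H_k|\le e_kU_k$. By (8) and $\delta+2/\rho>2$, we also have
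$$k\varepsilon_{k-1}H_k^-\le Mk^{1-\delta-2/\rho}U_k^{1/\rho}\le e_kU_k.\tag{13}$$

If $\alpha_c=3$, put $c_\lambda:=s(\lambda-2)\ge0$. Otherwise put $c_\lambda:=1$, and note that (11) gives $(2s+1)t_kF_k\le\frac12R_k+e_kU_k$. In both cases, inserting $-H_k=-|H_k|+2H_k^-$ into (7) yields
$$U_{k+1}+\tfrac12R_k+c_\lambda t_kF_k+s\chi t_k\varepsilon_{k-1}|H_k|+\tfrac\mu2t_k\|d_k\|^2\le(1+e_k)U_k.\tag{14}$$
By Lemma A.2, $E_k^\lambda$ converges and the four other terms on the left are summable.

In particular $N_k$ is bounded, which gives the $\mathcal O$-rates. Also $R_k\to0$, that is, $\|r_k\|=o(1/k)$. Since $(H_k)$ is bounded, (10) gives the last assertion of the theorem.

**Weak convergence.** Take $\lambda=\alpha-1$ and set $w_k:=t_kd_k+(\alpha-1)x_{k-1}$. Then $V_k=\frac12\|w_k-(\alpha-1)x^*\|^2$, so $(w_k)$ is bounded. Moreover,
$$x_k=\Big(1-\frac{\alpha-1}{t_k}\Big)x_{k-1}+\frac{\alpha-1}{t_k}\cdot\frac{w_k}{\alpha-1}.\tag{15}$$
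By Lemma A.3, $(x_k)$ is bounded, and consequently $\|d_k\|=\mathcal O(1/k)$.

Let $x_{k_j}\rightharpoonup\bar x$. If $\delta<2$, then $F_k\to0$ and $H_k\to0$, so $\bar x\in S$ by weak lower semicontinuity. If $\delta=2$, then $\chi=\alpha-1>0$ and $\sum|H_k|/k<\infty$. In this case put
$$\eta_j:=\frac1j+\Big(\sum_{k\ge k_j}\frac{|H_k|}k\Big)^{1/2}\to0.$$
The sum of $1/k$ over the integers in $[k_j,(1+\eta_j)k_j]$ is at least $\eta_j/(1+\eta_j)$. So some $k_j'$ in this interval satisfies $|H_{k_j'}|\le\eta_j(1+\eta_j)$. Since $\|x_{k_j'}-x_{k_j}\|\le M\eta_j$, we have $x_{k_j'}\rightharpoonup\bar x$, and again $\bar x\in S$.

Now let $\bar x,\tilde x$ be two weak cluster points. The energies with $x^*=\bar x$ and $x^*=\tilde x$ both converge. Their difference shows that $\langle w_k,\bar x-\tilde x\rangle$ converges. By (15) and Lemma A.3, so does $\langle x_k,\bar x-\tilde x\rangle$. Evaluating this limit along the two subsequences gives $\bar x=\tilde x$.

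**Little-$o$ rates.** Let $\alpha>\alpha_c$. For $\lambda\in(\alpha_c-1,\alpha-1)$, the numbers $c_\lambda,\chi,\mu$ are positive, and
$$E_k^\lambda=q_k+\lambda\Big(t_k\langle x_{k-1}-x^*,d_k\rangle+\tfrac{\alpha-1}2\|x_{k-1}-x^*\|^2\Big),$$
where $q_k:=st_k^2\Psi_{k-1}(x_k)+\frac12t_k^2\|d_k\|^2+R_k$. Using two values of $\lambda$, we see that $q_k$ converges. The summability from (14) gives $\sum|q_k|/k<\infty$, so $q_k\to0$. The first part of (9) now yields $k^2F_k+k^{2-\delta}|H_k|\to0$. ∎

The same estimates give last-iterate rates outside the region of convergence.

**Theorem 2.6.** *Let Assumptions 1 and 3 hold with $\rho<4$, and let $\alpha>1$ and $0<\delta<2$. Put $b:=\min\{1,(\alpha+\delta)/3\}$, and let $a$ be as in (5).*

- *Case $\delta\rho^\star\ne2b$: $F(x_k)=\mathcal O(k^{-a-\delta})$ and $|H(x_k)|=\mathcal O(k^{-a})$.*
- *Case $\delta\rho^\star=2b$: the same bounds hold with an extra factor $\log k$.*

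*Proof.* Take $\lambda=\alpha-b$. Then $\mu=b-1\le0$ and
$$2-\delta-\lambda=2(1-b)-(\alpha+\delta-3b),\qquad \alpha+\delta-3b\ge0.$$
From (7) and the second part of (8), we obtain
$$E_{k+1}^\lambda-E_k^\lambda+R_k\le\frac{2(1-b)}{t_k}\big(st_k^2\varepsilon_{k-1}H_k+V_k\big)+MkF_k+Mk^{1-\delta\rho^\star}+e_kN_k.$$
The bracket is at most $E_k^\lambda$. Set $U_k:=1+(E_k^\lambda)^+$, so that $N_k\le M(U_k+k^{2-\delta\rho^\star})$ by (9). Absorbing $MkF_k$ with (11), we get
$$U_{k+1}\le\Big(1+\frac{2-2b}k+e_k\Big)U_k+Mk^{1-\delta\rho^\star}.$$
The product of the factors in parentheses from index $j$ to index $k$ is at most $M(k/j)^{2-2b}$. Therefore
$$U_k\le Mk^{2-2b}\sum_{j=1}^kj^{2b-1-\delta\rho^\star}.$$
Since $\min\{2b,\delta\rho^\star\}=a+\delta$, the bound on $N_k$ gives the claim. ∎

## 3 Sharpness of the thresholds and rates

In all examples, $f=h=0$, $s=c=1$, $\gamma=K$ and $\beta=K+1$ for an integer $K>\alpha$. We index the iterates by $n=k+K$. A sequence $(x_n)_{n\ge K}$ is then generated by Algorithm 1 exactly when
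$$r_n=(1-\alpha/n)d_{n-1}-d_n\in\partial(F+n^{-\delta}H)(x_n)\qquad(n\ge K+2).\tag{16}$$
The vectors $w_n=nd_n+(\alpha-1)x_{n-1}$ satisfy
$$w_n-w_{n-1}=-nr_n.\tag{17}$$
If a coordinate of $w_n$ tends to $+\infty$, then the same coordinate of $x_n$ is unbounded. Otherwise that coordinate of $nd_n$ would tend to $+\infty$, which contradicts boundedness.

**Lemma 3.1.** *Let $\rho>1$, $\alpha>1$ and $0<\delta<2$. On $\mathbb R^2$, let $H(\xi,z):=\max\{-\xi,-1\}$ and*
$$F(\xi,z):=|\xi|^\rho(1+1/z)^{\rho-1}\ \text{ if } z\ge1,\qquad F(\xi,z):=+\infty\ \text{ otherwise.}$$
*Then $F$ is convex with global growth of order $\rho$, and the iterates satisfy*
$$\limsup n^{\delta\rho^\star}F(x_n)>0,\qquad \limsup n^{\delta/(\rho-1)}|H(x_n)|>0.$$
*If $\delta\le2/\rho^\star$, they are unbounded.*

*Proof.* The perspective function $|\xi|^\rho/u^{\rho-1}$ is jointly convex and nonincreasing in $u>0$, and $u=z/(1+z)$ is concave. So $F$ is convex. Also $C=\{0\}\times[1,\infty)$ and $F\ge\operatorname{dist}(\cdot,C)^\rho$.

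Write $x_n=(\xi_n,z_n)$. By (16) and (17),
$$w_n^\xi-w_{n-1}^\xi\ge n^{1-\delta}-Mn|\xi_n|^{\rho-1}.\tag{18}$$
For $\xi_n\ge1$, this uses $n^{-\delta}\le|\xi_n|^{\rho-1}$. If $|\xi_n|^{\rho-1}=o(n^{-\delta})$, then $w_n^\xi\to\infty$ while $\xi_n\to0$, which is impossible. Both lower bounds follow, because $F\ge|\xi|^\rho$ and $|H|\ge\min\{|\xi|,1\}$.

Now let $\delta\le2/\rho^\star$, and suppose that the iterates are bounded. The second coordinate of (16) gives $w_n^z-w_{n-1}^z\ge n|\xi_n|^\rho/M$. Hence $\sum n|\xi_n|^\rho<\infty$. Hölder's inequality, applied to the tails of this series, gives
$$\sum_{n\le N}n|\xi_n|^{\rho-1}=o(N^{2/\rho}).$$
Since $2/\rho\le2-\delta$, (18) forces $w_n^\xi\to\infty$, a contradiction. ∎

For the damping thresholds, we prescribe an orbit and then construct supporting affine functions along it.

**Lemma 3.2.** *Let $\alpha>1$, $\delta_0\in[0,2)$, $(\alpha+\delta_0)/3<b\le1$ and $\frac12\le\nu<1$. There are $x_n\in L^2(\mathbb R)$, $\phi_n\in\mathbb R$ and $m\in(0,1)$ such that, with $g_n:=n^{\delta_0}\big((1-\alpha/n)d_{n-1}-d_n\big)$,*
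$$\|x_n\|\asymp n^{\nu-b},\qquad\|g_n\|\asymp n^{\delta_0-b-\nu},\qquad\phi_n\sim mn^{\delta_0-2b},$$
*and the following holds. For any real sequence $\theta_j=1+\mathcal O(1/j)$ and all large $K$, the functions $\ell_j(x):=\phi_j+\theta_j\langle g_j,x-x_j\rangle$ satisfy*
$$\ell_j(0)\sim-(1-m)j^{\delta_0-2b},\qquad \ell_j(x_n)\le\phi_n\quad\text{for all }j,n\ge K.\tag{19}$$

*Proof.* **The orbit.** Fix a smooth $\psi$ supported in $[0,1]$ with $\|\psi'\|=1$, and put $X(u):=\psi(\cdot-u)$. For a small $\eta>0$, define
$$u_t:=\frac{\eta t^{1-\nu}}{1-\nu},\qquad\omega_t:=\frac{du_t}{dt}=\eta t^{-\nu},\qquad x_t:=t^{-b}\omega_t^{-1}X(u_t).$$
The $p$-th backward difference of $(x_n)$ is an average of the $p$-th derivative of $t\mapsto x_t$ over $[n-p,n]$. Since $1/t=o(\omega_t)$ and $\omega_t\to0$, it equals $n^{-b}\omega_n^{p-1}(X^{(p)}(u_n)+o(1))$. Hence
$$d_n=n^{-b}(X'(u_n)+o(1)),\qquad g_n=-n^{\delta_0-b}\omega_n(X''(u_n)+o(1)),$$
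$$g_n-g_{n-1}=-n^{\delta_0-b}\omega_n^2(X'''(u_n)+o(1)).$$
If $j,n\to\infty$ with $|u_j-u_n|\le2$, then $n/j\to1$. Integration by parts gives, uniformly in this range,
$$\begin{aligned}\langle g_j,x_n\rangle&=j^{\delta_0-2b}\big(\langle X'(u_j),X'(u_n)\rangle+o(1)\big),\\ \langle g_j-g_{j-1},d_n\rangle&=j^{\delta_0-2b}\omega_j^2\big(\langle X''(u_j),X''(u_n)\rangle+o(1)\big).\end{aligned}\tag{20}$$

**The values.** Let $\bar g_n:=\frac12(g_n+g_{n-1})$ and $B_n:=\frac12n^{\delta_0}\|d_n\|^2$. Let $\vartheta:=\lim n\omega_n^2\|\psi''\|^2$, which is at most $\eta^2\|\psi''\|^2$. Then
$$\begin{aligned}-\langle\bar g_n,d_n\rangle&=\tfrac{n^{\delta_0}}2\Big(\|d_n\|^2-\|d_{n-1}\|^2+\|d_n-d_{n-1}\|^2+\tfrac{2\alpha}n\langle d_{n-1},d_n\rangle\Big)+\tfrac12\langle g_n-g_{n-1},d_n\rangle\\&=B_n-B_{n-1}+\big(\alpha+\vartheta-\tfrac{\delta_0}2+o(1)\big)n^{\delta_0-2b-1}.\end{aligned}$$
The hypotheses imply $2b>\delta_0$, so we may define
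$$\phi_n:=-\sum_{i>n}\langle\bar g_i,d_i\rangle\sim mn^{\delta_0-2b},\qquad m:=\frac{\alpha+\vartheta-b}{2b-\delta_0}.$$
For small $\eta$ we have $\alpha+\vartheta+\delta_0<3b$, and thus $0<m<1$. The formula for $\ell_j(0)$ follows from (20).

**The inequalities.** Choose $u_*\in(0,1)$ such that $\langle X''(u),X''(u')\rangle\ge\frac12\|\psi''\|^2$ whenever $|u-u'|\le u_*$. Let $j\ne n$ be large.

- *Case $|u_j-u_n|>2$.* The supports of $g_j$ and $x_n$ are disjoint. So $\ell_j(x_n)=\ell_j(0)<0<\phi_n$.

- *Case $u_*\le|u_j-u_n|\le2$.* By (20),
$$\phi_n-\ell_j(x_n)=j^{\delta_0-2b}\big(1-\langle X'(u_j),X'(u_n)\rangle+o(1)\big).$$
The unit vector $\psi'$ differs from each of its nontrivial translates. By compactness, the inner product stays below a constant smaller than $1$.

- *Case $|u_j-u_n|<u_*$.* We have
$$\phi_n-\ell_j(x_n)=\begin{cases}\sum_{i=j+1}^n\langle\bar g_i-\theta_jg_j,d_i\rangle&\text{if }n>j,\\ \sum_{i=n+1}^j\langle\theta_jg_j-\bar g_i,d_i\rangle&\text{if }n<j.\end{cases}$$
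The vector $\bar g_i-g_j$ in the first case, and $g_j-\bar g_i$ in the second, equals $\frac12(g_i-g_{i-1})$ plus a sum of increments $g_l-g_{l-1}$ with $l$ between $j$ and $n$. By (20), its inner product with $d_i$ is at least $j^{\delta_0-2b}\omega_j^2/M$. The remaining term $(\theta_j-1)\langle g_j,d_i\rangle$ is $\mathcal O(j^{\delta_0-2b-1}\omega_j)$, which is of smaller order. So every summand is positive. ∎

For large $K$, (19) shows that the convex function $G:=\max\{0,\sup_{j\ge K}\ell_j\}$ satisfies
$$\min G=G(0)=0,\qquad G(x_n)=\phi_n,\qquad\theta_ng_n\in\partial G(x_n)\quad(n\ge K).\tag{21}$$

**Theorem 3.3.** *Let $\rho>1$ and $\alpha,\delta>0$. In each case below, there is a problem (1) with global growth of order $\rho$ and Lipschitz $H$ on which a run of Algorithm 1 does not converge weakly to a solution:*

- *(a) $\alpha\le1$;*
- *(b) $\delta>2$ or $\delta\le2/\rho^\star$;*
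- *(c) $\alpha<3-\delta$;*
- *(d) $\alpha<3$ and $\rho\ge4$.*

*If $H$ is only required to satisfy the qualification condition of [7], the same holds in case*

- *(e) $\alpha<3$, with $\rho$ arbitrary.*

*Proof.* (a) Take $F=H=0$ on $\mathbb R$ and $d_{K+1}>0$. Then $d_n\asymp n^{-\alpha}$ is not summable. From now on, let $\alpha>1$.

(b) For $\delta\le2/\rho^\star$, use Lemma 3.1. For $\delta>2$, take $F=0$ and $H=|\cdot|$ on $\mathbb R$. Then $|nr_n|\le n^{1-\delta}$ is summable. If $x_K=x_{K+1}$ is large, (17) gives $w_n\ge\alpha-1$ for all $n$. By (15), $x_n\ge1$ for all $n$, whereas $S=\{0\}$.

(c) Apply Lemma 3.2 with $\delta_0=\delta$, $(\alpha+\delta)/3<b<1$, $\max\{b,\frac12\}<\nu<1$ and $\theta_j=1$. Take $F=0$ and $H=G$. The function $G$ is Lipschitz because $b+\nu>2b>\delta$. By (21), the orbit satisfies (16), and
$$\|x_n\|\to\infty,\qquad H(x_n)\sim mn^{\delta-2b}.\tag{22}$$

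(d) Apply Lemma 3.2 with $\delta_0=0$, $b=1$, $\nu=\frac12$ and $\theta_j=1$. Then $\|x_n\|\asymp n^{-1/2}$ and $\phi_n\sim mn^{-2}$. As $\rho\ge4$, there is $\tau>0$ with $\tau\|x_n\|^\rho\le\phi_n$ for all large $n$.

We add a drifting coordinate. Put $p_n:=1/(n^2\log n)$, $z_2=z_3=0$, and
$$z_n-z_{n-1}:=(1-\alpha/n)(z_{n-1}-z_{n-2})+p_n\qquad(n\ge4).$$
The sequence $(z_n)$ is nondecreasing, and (17) gives $w_n^z\sim\log\log n$. Hence $z_n\to\infty$, while $z_n$ and $n(z_n-z_{n-1})$ are $\mathcal O(\log\log n)$. Define
$$\tilde\phi_n:=\sum_{i>n}p_i(z_i-z_{i-1})=o(n^{-2}),\qquad\tilde\ell_j(z):=\tilde\phi_j-p_j(z-z_j).$$
Since $(p_n)$ decreases, $\tilde\ell_j(z_n)\le\tilde\phi_n$ for all $j,n$. Also $\sup_{z\ge0}\tilde\ell_j(z)=o(j^{-2})$. For large $K$, it follows that $\ell_j(0)+\tilde\ell_j(z)<0$ whenever $j\ge K$ and $z\ge0$.

Take $H=0$ and
$$F(x,z):=\max\Big\{\tau\|x\|^\rho,\ \sup_{j\ge K}\big(\ell_j(x)+\tilde\ell_j(z)\big)\Big\}+\iota_{[0,\infty)}(z).$$
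Then $C=\{0\}\times[0,\infty)$, the growth is global, and $(g_n,-p_n)\in\partial F(x_n,z_n)$. So the unbounded sequence $(x_n,z_n)$ satisfies (16).

(e) Apply Lemma 3.2 with $\delta_0=0$ and $\max\{\alpha/3,\frac12\}<b<\nu<1$. Put
$$r_n':=(1-\alpha/n)(\phi_{n-1}-\phi_{n-2})-(\phi_n-\phi_{n-1})=\mathcal O(n^{-2b}),$$
and choose $\theta_n:=1/(1-r_n')$ for large $n$. On $L^2(\mathbb R)\times\mathbb R$, take
$$F(x,z):=\max\{z^+,(z^+)^\rho\},\qquad H:=\iota_D,\qquad D:=\operatorname{epi}G.$$
For large $n$ we have $0<\phi_n<1$, and (21) gives
$$(g_n,r_n')=(0,1)+(1-r_n')(\theta_ng_n,-1)\in\partial F(x_n,\phi_n)+N_D(x_n,\phi_n).$$
So the unbounded sequence $(x_n,\phi_n)$ satisfies (16).

It remains to check the hypotheses. The growth is global, $C=\{z\le0\}$, and $(0,0)\in S$. Since $\|g_j\|=o(|\ell_j(0)|)$, all but finitely many $\ell_j$ are negative on any given bounded set. Thus $D$ is locally a finite intersection of half-spaces. Farkas' lemma gives $N_{C\cap D}=N_C+N_D$ on $C\cap D$, which is the qualification condition. ∎

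**Theorem 3.4.** *Let $\rho>1$, $\alpha>1$, $0<\delta<2$ and $q:=\max\{2,\rho^\star\}$. Each of the following occurs for a run of Algorithm 1 on some problem with global growth of order $\rho$ and Lipschitz $H$.*

- *(a) $\limsup k^{\delta\rho^\star}F(x_k)>0$ and $\limsup k^{\delta/(\rho-1)}|H(x_k)|>0$.*
- *(b) If $\alpha<3-\delta$ and $a'>(2\alpha-\delta)/3$ is given, then $k^{a'}H(x_k)\to\infty$.*
- *(c) If a positive sequence $\kappa_k\to0$ is given, then*
$$\limsup k^qF(x_k)/\kappa_k=\limsup k^{2-\delta}H(x_k)/\kappa_k=\infty.$$

*Proof.* Part (a) is Lemma 3.1. Part (b) is (22) with $b$ close to $(\alpha+\delta)/3$.

For (c), we let the coordinates reach the boundary of $C$ at widely separated times. Fix $K>\alpha$ and define
$$\pi_{K+1}:=0,\qquad\pi_n:=(1-\alpha/n)\pi_{n-1}+n^{-\delta},\qquad\Pi_n:=\sum_{j=K+1}^n\pi_j.$$
Solving the recursion gives $\pi_n\sim n^{1-\delta}/(\alpha+1-\delta)$ and $\Pi_n\sim n\pi_n/(2-\delta)$.

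For $i\ge1$ and a large integer $T$, consider the scalar problem with
$$F^i(\xi):=(2^i\xi^+)^\rho,\qquad H^i(\xi):=a_i\xi^-,\qquad a_i:=2^{-i}/\Pi_T,$$
started at $\xi_K=\xi_{K+1}=-2^{-i}$. The constants below may depend on $i$ but not on $T$. By (16), $\xi_n=-a_i(\Pi_T-\Pi_n)$ for $K<n\le T$. Hence $H^i(\xi_n)\ge c_in^{\delta-2}$ at $n=\lceil T/2\rceil$, for some $c_i>0$. Also $\xi_T=0$ and $v:=d_T\asymp1/T$.

For a small $\eta>0$, set $\zeta:=\eta v^{q/\rho}$ and $N:=\lfloor2\zeta/v\rfloor+1=o(T)$. Suppose that $\xi_n\le\zeta$ for all $T<n\le T+N$. By (16), these $n$ satisfy
$$d_n\ge(1-\alpha N/T)v-\rho2^{i\rho}N\zeta^{\rho-1}.$$
Since $v\le1$ and $q=\max\{2,\rho^\star\}$,
$$N\zeta^{\rho-1}\le2\eta^\rho v^{q-1}+\eta^{\rho-1}v^{q/\rho^\star}\le(2\eta^\rho+\eta^{\rho-1})v.$$
For $\eta$ small and $T$ large, we get $d_n\ge v/2$. Then $\xi_{T+N}\ge Nv/2>\zeta$, a contradiction. So, after decreasing $c_i$, we have $F^i(\xi_n)\ge c_in^{-q}$ for some $n\in(T,2T]$.

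Choose $T=T_i\ge i$ so large that these conclusions hold, that $\Pi_T\ge1$, and that $\kappa_{n-K}\le c_i/i$ for all $n\ge T/2$. On $\ell^2$, let $F$ and $H$ be the sums of the functions $F^i$ and $H^i$ acting on the $i$-th coordinate. Then $H$ is Lipschitz, $C=\{x\le0\}$, $S=\{0\}$ and
$$\operatorname{dist}(x,C)\le\sum_i2^{-i}F(x)^{1/\rho}=F(x)^{1/\rho}.$$
The algorithm acts coordinatewise and all summands are nonnegative, so (c) follows. ∎

## 4 Discussion

**Constraints in the outer function.** In Theorem 2.5, Assumption 3 can be replaced by $0\in\operatorname{int}(\operatorname{dom}H-C)$, provided the iterates are bounded. This standard condition implies the qualification condition. Boundedness is automatic if $\alpha\ge3$, by Theorem 2.5, or if $C$ or $\operatorname{dom}H$ is bounded, by Lemma 2.2.

Only (10) needs a new proof. The Robinson–Ursescu theorem [14] says that a multifunction between Banach spaces with closed convex graph is open at every point of its graph lying over an interior point of its range. Apply it to $(u,t)\mapsto u-C$, defined on $\operatorname{epi}H$. We obtain $\varrho>0$ such that every vector of norm at most $\varrho$ equals $u-u'$, with $u'\in C$, $\|u-x^*\|\le1$ and $H(u)\le1$.

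If $d:=\operatorname{dist}(x_k,C)>0$, represent $\varrho(P_Cx_k-x_k)/d$ in this way. Then
$$x':=\frac{\varrho x_k+du}{\varrho+d}=\frac{\varrho P_Cx_k+du'}{\varrho+d}\in C$$
satisfies $\|x'-x_k\|\le Md$ and $H(x')-H_k\le d(1-\inf H)/\varrho$. Now (12) gives (10).

**The Attouch–Czarnecki condition.** For $\delta=2$, the result of [7] holds under this weaker condition. For $\alpha>3$, our proof gives weak convergence and (2) under it for every $\delta\in(0,2]$.

Following [2, 10], let $\Omega(\varepsilon):=-\inf(F+\varepsilon H)$, a nonnegative nondecreasing function. By [7, Section 1.3], the Attouch–Czarnecki and qualification conditions imply $\sum k\,\Omega(r\varepsilon_k)<\infty$ for all $r>0$. By monotonicity, $k^2\Omega(r\varepsilon_k)\to0$. Moreover,
$$r\varepsilon_{k-1}H_k^-\le F_k+\Omega(r\varepsilon_{k-1}).$$
With $r=4$, this gives (9) with $k^{-\delta\rho^\star}$ replaced by $o(k^{-2})$. With $\lambda\in(2,\alpha-1]$ and $r$ large, it replaces (13). We then obtain (14) with $c_\lambda=s(\lambda-2)/2$ and a summable sequence in place of $e_k$. The rest of the proof is unchanged.

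**What remains open.** Our examples use only proximal steps, and several of them are infinite-dimensional. The thresholds may be lower for smooth problems or in a fixed dimension. We do not claim that the logarithm in Theorem 2.6 is necessary, nor that the rates at $\delta=2$ or the $\mathcal O$-bounds at $\alpha=\alpha_c$ admit no refinement.

## Appendix A Auxiliary results

**Lemma A.1.** *Let $\Phi$ be convex with $L$-Lipschitz gradient, let $\hat\Phi$ be proper, convex and lower semicontinuous, and put $\Psi:=\Phi+\hat\Phi$. If $\bar y=\operatorname{prox}_{s\hat\Phi}(y-s\nabla\Phi(y))$, then for all $x$,*
$$\Psi(\bar y)+\tfrac1{2s}\|\bar y-x\|^2+\tfrac{1-sL}{2s}\|\bar y-y\|^2\le\Psi(x)+\tfrac1{2s}\|y-x\|^2.$$

*Proof.* The descent lemma and convexity give
$$\Phi(\bar y)\le\Phi(x)+\langle\nabla\Phi(y),\bar y-x\rangle+\tfrac L2\|\bar y-y\|^2.$$
Add the subgradient inequality for $(y-\bar y)/s-\nabla\Phi(y)\in\partial\hat\Phi(\bar y)$, and expand $\langle y-\bar y,\bar y-x\rangle$. ∎

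**Lemma A.2.** *Let $a_k,b_k,\eta_k\ge0$, $\sum\eta_k<\infty$ and $a_{k+1}+b_k\le(1+\eta_k)a_k$. Then $(a_k)$ converges and $\sum b_k<\infty$.*

*Proof.* Divide by $\prod_{i\le k}(1+\eta_i)$, which converges, and telescope. ∎

**Lemma A.3.** *Let $a_k=(1-\eta_k)a_{k-1}+\eta_kb_k$ in a normed space, with $\eta_k\in[0,1]$ and $\sum\eta_k=\infty$. If $(b_k)$ is bounded, so is $(a_k)$. If $b_k\to b$, then $a_k\to b$.*

*Proof.* For every $b$ and all $k>j$,
$$\|a_k-b\|\le\|a_j-b\|\prod_{i=j+1}^k(1-\eta_i)+\sup_{i>j}\|b_i-b\|.\qquad∎$$

## References

1. V. Apidopoulos, J.-F. Aujol, C. Dossal. Convergence rate of inertial forward-backward algorithm beyond Nesterov's rule. *Math. Program.* 180 (2020).
2. H. Attouch, A. Cabot, M.-O. Czarnecki. Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. arXiv:1601.00767.
3. H. Attouch, Z. Chbani, H. Riahi. Fast proximal methods via time scaling of damped inertial dynamics. *SIAM J. Optim.* 29 (2019).
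4. H. Attouch, Z. Chbani, H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case α ≤ 3. *ESAIM Control Optim. Calc. Var.* 25 (2019).
5. H. Attouch, M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. *J. Differential Equations* 248 (2010).
6. J.-F. Aujol, C. Dossal, H. Labarrière, A. Rondepierre. Strong convergence of FISTA iterates under Hölderian and quadratic growth conditions. arXiv:2407.17063.
7. R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett. Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389.
8. R. I. Boţ, E. Chenchene, D. A. Hulett. Fast diagonal methods for convex optimization over monotone inclusions. arXiv:2612.00366.
9. R. I. Boţ, J. Fadili, D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715.
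10. A. Cabot. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. *SIAM J. Optim.* 15 (2005).
11. U. Jang, E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513.
12. B. Li, B. Shi, Y.-X. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. *SIAM J. Optim.* 34 (2024).
13. R. Merchav, S. Sabach, M. Teboulle. Dynamic FISTA for convex composite bi-level optimization. arXiv:2407.21221.
14. S. M. Robinson. Regularity and stability for convex multivalued functions. *Math. Oper. Res.* 1 (1976).
15. B. Shi, S. S. Du, M. I. Jordan, W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.* 195 (2022).
16. S. Shtern, A. Taiwo. On the convergence rates of iterative regularization algorithms for composite bilevel optimization. arXiv:2506.16382.
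17. M. Solodov. An explicit descent method for bilevel convex optimization. *J. Convex Anal.* 14 (2007).
18. W. Song, X. Shi, R. Jiang. Sharp regularization bounds for simple bilevel optimization: a value function approach. arXiv:2612.28016.
19. A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017).
20. Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, T. Wu. No universal remainder rate for Chambolle–Dossal acceleration. arXiv:2609.31557.
21. *Nonconvergent Nesterov trajectories for smooth convex objectives.* arXiv:2612.36924.
22. *The sharp damping threshold for point convergence of Nesterov flow.* arXiv:2612.10225.
23. *FISTA converges only weakly.* arXiv:2612.10287.
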